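# Efficient Estimation and Exact Minimax Risk in a Multiplicative Frontier Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the frontier model $Y=\rho(X)R$ of Martins-Filho and Yao (2007), in which the conditional mean and variance of the efficiency $R\in[0,1]$ do not depend on the $p$ inputs. Near a compact set $G$, the log frontier is Hölder of order $s$, the input density is positive and Lipschitz, and the conditional skewness and kurtosis are continuous and nondegenerate. We construct an estimator that is asymptotically normal under undersmoothing, provided the best observed efficiency in $G$ tends to one. Its variance never exceeds that of Martins-Filho, Torrent and Ziegelmann (2013), and is about 19 times smaller in one of their designs. We then obtain the exact local minimax risk. Suppose that on average at least $k_n=n^{\lambda+o(1)}\gg\ln n$ units in $G$ lie within log distance $L_n\to0$ of the frontier, where $\lambda\le(1+3r)/4$ and $r=2s/(2s+p)$. The minimax risk for $\ln\rho$ is asymptotic to $L_n/2+t^r\psi_n$ at a point and to $L_n/2+(1+t^r)\psi_n$ uniformly on $G$. Here $\psi_n$ is a specified multiple of $(\ln n/n)^{r/2}$, and $t$ equals $1/2$ for $\lambda\le r$ and decreases thereafter.

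*Keywords:* Nonparametric frontier models, conditional moment restrictions, exact minimax constant.

*JEL codes:* C14, C21.

## 1. Introduction

Since Farrell (1957), the efficiency of a firm has been measured against the largest output $\rho(x)$ that its inputs $x\in\mathbb R^p_+$ could produce. In deterministic frontier models no observation lies above $\rho$. The traditional estimators, DEA (Charnes et al. (1978)) and FDH (Deprins et al. (1984)), rely on having nearly efficient units close to the input level of interest. Martins-Filho and Yao (2007) proposed instead the model

$$Y_i=\rho(X_i)R_i,\qquad R_i\in[0,1],\qquad E(R_i|X_i)=\mu_R,\qquad V(R_i|X_i)=\sigma_R^2. \tag{1}$$

With $m=\mu_R\rho$, $\sigma=\sigma_R\rho$, $b=\mu_R/\sigma_R$ and $\epsilon_i=(R_i-\mu_R)/\sigma_R$, it becomes $Y_i=m(X_i)+\sigma(X_i)\epsilon_i$, where $m=b\sigma$. Conditional moments identify the shape of the frontier. Its level is fixed by an anchoring assumption: some unit, somewhere, is nearly efficient.

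Martins-Filho, Torrent and Ziegelmann (2013), henceforth MTZ, estimate $\sigma^2$ by local exponential smoothing and anchor at $\max_iY_i/\hat\sigma(X_i)$. Let $g_X$ be the input density and $\mu_j(x)=E(\epsilon_i^j|X_i=x)$. Their main result (Theorem 3.4, with $p=1$) assumes, among other conditions, that $ng_n^5/\ln n\to\infty$, $nh_ng_n^4=O(1)$ and $1-\max_iR_i=O_p(g_n^2)$. It states that $\sigma_R$ is estimated with error $O_p(g_n^2)$ and that

$$\sqrt{nh_n}\big(\hat\rho_{MTZ}(x)-\rho(x)-O_p(g_n^2)\big)\xrightarrow{d}N\Big(0,\frac{\rho^2(x)\int K^2}{g_X(x)}\cdot\frac{\mu_4(x)-1}{4}\Big). \tag{2}$$

We improve this result in two ways. First, the mean and the variance both carry information about the shape. Combining them replaces $(\mu_4-1)/4$ in (2) by $1/I(x)$, where

$$I=b^2+\frac{(2-b\mu_3)^2}{\mu_4-1-\mu_3^2}=\frac4{\mu_4-1}+\frac{\{b(\mu_4-1)-2\mu_3\}^2}{(\mu_4-1)(\mu_4-1-\mu_3^2)}. \tag{3}$$

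For this we add continuity of $\mu_3$ to the assumptions of MTZ, and we take the maximum over units with inputs in a compact set.

Second, and this is our main result, we determine the smallest worst-case error that any estimator can achieve, including its constant. Theorem 3 does so for $\sigma_R$, for $\rho(x)$ and for the whole frontier on a compact set. It applies to Hölder balls of any order, with any number of inputs, in shrinking neighborhoods of a given distribution of $(X,R)$. The constant depends on how many nearly efficient units are guaranteed. It does not change until that number reaches $n^r$, and then it falls. We prove exactness up to $n^{(1+3r)/4}$ such units, and only an upper bound beyond.

Several ideas come from earlier work.

- Optimal weighting of moment conditions follows Chamberlain (1987) and Crowder (1987). Lewbel (2007) gives a local version.
- Exact sup-norm constants in Gaussian models, and their link with optimal recovery, are due to Korostelev (1993) and Donoho (1994). Gaïffas (2007) treats random designs.
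- The closest precedent for our anchoring step is the exact risk for the maximum of a signal in white noise, found by Lepski (1993).
- The dependence on the number of efficient units reflects the sparse detection boundary of Ingster (1997) and Donoho and Jin (2004).

Those exact results concern Gaussian noise. In (1) the error law is unknown, two moment restrictions must hold exactly, and the target is tied to a support constraint.

In the frontier literature, Wang et al. (2020) and Fang et al. (2022) obtain convergence rates for additive multiplicative models, using means and quantiles respectively. Hall and Van Keilegom (2009) and Jirak et al. (2014) obtain faster rates when enough mass lies near the boundary at every input level, which anchoring does not require. We know of no earlier exact risk for model (1).

Section 2 gives the assumptions and the estimator, and Section 3 the theorems. Section 4 evaluates the constants and Section 5 concludes.

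## 2. Statistical Model and Estimation Procedure

Fix $s>0$ and let $\bar s$ be the largest integer strictly below $s$. Write $[f]_s$ for the smallest common Hölder constant, with exponent $s-\bar s$, of the partial derivatives of order $\bar s$ of $f:\mathbb R^p\to\mathbb R$. Put

$$r=\frac{2s}{2s+p},\qquad \delta_n=\Big(\frac{\ln n}{n}\Big)^{r/2},\qquad a_n=n^{-1/(2s+p)}.$$

Let $G$ be a nonempty compact set equal to the closure of its interior, and let $D\supset G$ be open and bounded. The constants $B$ and $H$ below are positive.

**Assumption A1.** The pairs $(X_i,R_i)$ are i.i.d. and satisfy (1) with $\sigma_R>0$.

**Assumption A2.** $X_i$ has a density $g_X$. On $D$, it is Lipschitz with constant $B$ and $1/B\le g_X\le B$.

**Assumption A3.** On $D$, $|\ln\rho|\le B$ and $\ln\rho$ coincides with a function $f$ such that $[f]_s\le H$.

**Assumption A4.** On the closure of $D$, $\mu_3$ and $\mu_4$ are continuous and $\mu_4-1-\mu_3^2>0$.

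The last inequality excludes only two-point conditional laws. For $p=1$ and $s=2$, the conditions of MTZ imply A1–A4 on a neighborhood of $G$, except for the continuity of $\mu_3$.

Let $\mathcal K$ be the set of compactly supported Lipschitz functions $K$ with $\int KP=P(0)$ for every polynomial $P$ of degree at most $\bar s$. For $s=2$ it contains the kernels of MTZ. Fix $K\in\mathcal K$ and write

$$K_h(u)=h^{-p}K(u/h),\qquad \beta(K)=\sup_{[f]_s\le1}\Big|\int Kf-f(0)\Big|.$$

Let $\ell=\ln m$ and $\theta=-\ln\mu_R$, so that $\ln\rho=\ell+\theta$. Let $\Sigma(x)$ be the conditional covariance matrix of $(\epsilon_i,\epsilon_i^2-1)'$. Then (3) equals $(b,2)\Sigma^{-1}(b,2)'$, and the weights $w=\Sigma^{-1}(b,2)'/I$ satisfy

$$bw_1+2w_2=1,\qquad w'\Sigma w=1/I. \tag{4}$$

The estimator is built in three stages.

*First stage.* Reserve the last $\lceil n/\ln n\rceil$ observations as a pilot sample, and let $N$ be the number remaining. Smooth the pilot sample with bandwidth $a_n$ and the density $W(u)\propto(1-\|u\|^2)_+$. Compute the density estimator $\tilde g$, the local polynomial estimator $\tilde m$ of degree $\bar s$, and the local weighted averages of $Y,Y^2,Y^3,Y^4$. These averages give a local ratio $\tilde b(z)$ of mean to standard deviation, a local skewness and a local kurtosis. Substituting them in the formulas for $I$ and $w$ gives $\tilde I$ and $\tilde w$.

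*Second stage.* Let $\hat b$ be the ratio of the sample mean to the sample standard deviation of $\{Y_i/\tilde m(X_i):i\le N,\ X_i\in G\}$. Define

$$e_i(c)=c\Big(\frac{Y_i}{\tilde m(X_i)}-1\Big),\qquad Z_i(c)=\frac{\tilde w_1(X_i)e_i(c)+\tilde w_2(X_i)(e_i(c)^2-1)}{\tilde g(X_i)},$$

$$\hat\ell(x;h)=\int K_h(z-x)\ln\tilde m(z)\,dz+\frac1N\sum_{i\le N}K_h(X_i-x)Z_i(\hat b).$$

*Third stage.* Put

$$S_h(x)=\|K\|_2\Big(\frac{2(1-r)\ln n}{nh^p\tilde g(x)\tilde I(x)}\Big)^{1/2},\qquad \bar S_h=\sup_{x\in G}S_h(x),$$

and let $\hat h(u)$ minimize $H\beta(K)h^s+u\bar S_h$ over $h>0$. Given tuning constants $t\in(0,1/2]$ and $L\ge0$, take $h=\hat h(t)$ and set

$$\hat\theta=\max_{i\le n:\,X_i\in G}\big\{\ln Y_i-\hat\ell(X_i;h)-S_h(X_i)\big\}+t\bar S_h+\frac L2. \tag{5}$$

The estimators of the shape, the scale parameter and the frontier are

$$\hat\sigma(x;h_n)=e^{\hat\ell(x;h_n)}/\hat b,\qquad \hat\sigma_R=e^{-\hat\theta}/\hat b,\qquad \hat\rho(x;h_n)=e^{\hat\ell(x;h_n)+\hat\theta}.$$

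We truncate their logarithms to $[-\ln n,\ln n]$, and set a logarithm to zero if a quantity needed to compute it is undefined.

In (5), subtracting $S_h(X_i)$ removes the upward pull of estimation noise on the maximum. The last two terms move the result to the middle of the range of values of $\theta$ that remain possible. The estimated frontier is positive, but it need not envelop the data.

## 3. Asymptotic Characterization of the Estimator

Fix a reference law of $(X,R)$ satisfying A1, A2 and A4, and mark its features by a superscript $0$. Given $\zeta_n\to0$, let $\mathcal N_n$ be the set of models that satisfy A1–A3 and

$$|\mu_R-\mu_R^0|+|\sigma_R-\sigma_R^0|+\sup_D\big(|g_X-g_X^0|+|\mu_3-\mu_3^0|+|\mu_4-\mu_4^0|\big)\le\zeta_n.$$

The estimator does not use the reference law. A fixed model satisfying A1–A4 is covered by taking it as its own reference. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-c})$ for every $c$, uniformly over $\mathcal N_n$. All proofs are in Appendix 2.

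Let $\tilde E$ denote expectation given the pilot sample. Put $Z_i=Z_i(b)$ and

$$B_h(x)=\int K(u)f(x+hu)\,du-f(x),\qquad \xi_h(x)=\frac1N\sum_{i\le N}\big\{K_h(X_i-x)Z_i-\tilde E[K_h(X_i-x)Z_i]\big\}.$$

Note that $|B_h(x)|\le H\beta(K)h^s$.

**Lemma 1.** *There are $\gamma,h_0>0$ and a compact neighborhood $G_1\subset D$ of $G$ such that the following hold w.o.p., uniformly over $\mathcal N_n$.*

*a) Uniformly in $z\in G_1$, $\tilde g(z)\tilde I(z)=g_X^0(z)I^0(z)+o(1)$. Given $X_i=z$, the variable $Z_i$ is bounded by a constant, and*

$$\tilde E(Z_i|X_i=z)=O(n^{-\gamma}),\qquad \tilde E(Z_i^2|X_i=z)=\frac{1+o(1)}{g_X^0(z)^2I^0(z)}.$$

*b) $|\hat b-b|\le n^{-r/2-\gamma}$ and, for all $x\in G$ and $h\le h_0$,*

$$|\hat\ell(x;h)-\ell(x)-B_h(x)-\xi_h(x)|\le n^{-r/2-\gamma}\Big(1+\frac1N\sum_{i\le N}|K_h(X_i-x)|\Big).$$

The lemma gives the limit distribution of the shape estimator.

**Theorem 1.** *Assume A1–A4, $nh_n^p\to\infty$ and $nh_n^{2s+p}=O(1)$. For $x\in G$,*

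$$\sqrt{nh_n^p}\Big(\ln\frac{\hat\sigma(x;h_n)}{\sigma(x)}-B_{h_n}(x)\Big)\xrightarrow{d}N\Big(0,\frac{\int K^2}{g_X(x)I(x)}\Big).$$

The next theorem is the direct counterpart of (2). Let $R_{\max}=\max\{R_i:X_i\in G\}$.

**Theorem 2.** *Assume A1–A4 and $R_{\max}\xrightarrow{p}1$. In the third stage use $L=0$, any fixed $t$, and any fixed positive number in place of $H$. Then:*

*a) $\hat\sigma_R=\sigma_R/R_{\max}+O_p(\delta_n)$.*

*b) If $nh_n^p\to\infty$ and $nh_n^p\delta_n^2\to0$, then for $x\in G$,*

$$\sqrt{nh_n^p}\big(\hat\rho(x;h_n)-R_{\max}\,\rho(x)\big)\xrightarrow{d}N\Big(0,\frac{\rho^2(x)\int K^2}{g_X(x)I(x)}\Big).$$

For $p=1$ and $s=2$, the bandwidth conditions of MTZ imply those of part b). The unspecified centering term in (2) is replaced by $(R_{\max}-1)\rho(x)$. By (3), the variance is strictly smaller than in (2) unless $b(\mu_4(x)-1)=2\mu_3(x)$, in which case the two agree.

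We now ask how well any estimator can do. Define

$$A=\sup\{\phi(0):\phi\text{ has compact support},\ [\phi]_s\le1,\ \|\phi\|_2\le1\},$$

$$A(K)=\inf_{h>0}\{\beta(K)h^s+\|K\|_2h^{-p/2}\}.$$

The next lemma is the optimal recovery duality used by Donoho (1994), in the form we need.

**Lemma 2.** *$0<A=\inf_{K\in\mathcal K}A(K)<\infty$.*

Let $0\le L_n\to0$ and $k_n\to\infty$, with $\ln k_n/\ln n\to\lambda\in[0,1)$. Let $\mathcal P_n$ consist of the models in $\mathcal N_n$ for which

$$P(X_i\in G,\ R_i\ge e^{-L_n})\ge k_n/n. \tag{6}$$

When $k_n$ grows slowly, (6) is a uniform version of the anchoring condition of MTZ: it ensures that $R_{\max}\ge e^{-L_n}$ with probability tending to one. Put

$$J=\min_Gg_X^0I^0,\qquad \tau_n=\Big(\frac{2(1-r)\ln n}{nJ}\Big)^{1/2},\qquad \psi_n=AH^{1-r}\tau_n^r,$$

$$\kappa=\max\Big\{0,\frac{\lambda-r}{1-r}\Big\},\qquad t=\frac{1-\sqrt\kappa}{2}.$$

Fix $x\in G$. For arbitrary positive estimators $\check\sigma_R$ and $\check\rho$, consider the errors

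$$\mathcal E_1=\Big|\ln\frac{\check\sigma_R}{\sigma_R}\Big|,\qquad \mathcal E_2=\Big|\ln\frac{\check\rho(x)}{\rho(x)}\Big|,\qquad \mathcal E_3=\sup_{z\in G}\Big|\ln\frac{\check\rho(z)}{\rho(z)}\Big|,$$

and the sequences

$$\Delta_{n1}=\Delta_{n2}=\frac{L_n}2+t^r\psi_n,\qquad \Delta_{n3}=\frac{L_n}2+(1+t^r)\psi_n.$$

**Theorem 3.** *Suppose $L_n+1/\ln n=o(\zeta_n)$. Let $j\in\{1,2,3\}$ and $q\ge1$.*

*a) Use the estimators of Section 2 with this $t$ and $L=L_n$. Take $h_n=a_n$ for $j=2$ and $h_n=\hat h(1)$ for $j=3$. For every $c>A(K)/A$,*

$$\sup_{\mathcal P_n}P(\mathcal E_j>c\Delta_{nj})\to0.$$

*If $k_n/\ln n\to\infty$, then also $\limsup_n\sup_{\mathcal P_n}(E\mathcal E_j^q)^{1/q}/\Delta_{nj}\le A(K)/A$.*

*b) Let $\lambda\le(1+3r)/4$. For every sequence of estimators and every $c<1$,*

$$\liminf_n\sup_{\mathcal P_n}P(\mathcal E_j>c\Delta_{nj})\ge\frac12,\qquad \liminf_n\sup_{\mathcal P_n}\frac{E\mathcal E_j}{\Delta_{nj}}\ge1.$$

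*Moreover, if $c_n>0$ and $c_n\ln(\check\rho(x)/\rho(x))\xrightarrow{d}N(0,1)$ uniformly over $\mathcal P_n$, then $c_n(L_n+\delta_n)\to0$.*

*c) Consequently, if $\lambda\le(1+3r)/4$ and $k_n/\ln n\to\infty$, then*

$$\inf_{\text{estimators}}\ \sup_{\mathcal P_n}\ (E\mathcal E_j^q)^{1/q}=(1+o(1))\,\Delta_{nj}.$$

The three terms of $\Delta_{n3}$ have separate sources. The term $\psi_n$ is the cost of estimating the shape. The term $L_n/2$ is the cost of not knowing how efficient the best units are. The term $t^r\psi_n$ is the cost of not knowing where they are. A smoothing window holds $n^{r+o(1)}$ units, so for $\lambda>r$ the best units must occupy many windows, and this last cost falls.

Part a) yields a uniform confidence band once $J$ is replaced by $\inf_G\tilde g\tilde I$. The proof of part b) also applies when the supremum in $\mathcal E_3$ runs only over the sampled inputs in $G$. Hence $\Delta_{n3}$ is also the exact risk for the largest relative error among their efficiency scores. The last claim of part b) shows that the restriction $nh_n^p\delta_n^2\to0$ cannot be avoided if a centered normal limit is to hold uniformly.

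The same constants hold under a fixed polynomial tail condition.

**Corollary 1.** *Let $3p/(4s)\le\alpha<2+p/s$, $c_0>0$ and $\zeta_n\ln n\to\infty$. Replace (6) by*

$$P(X_i\in G,\ R_i\ge e^{-u})\ge c_0u^\alpha\quad\text{for }0<u\le1,$$

*and suppose the reference law satisfies this with a constant $c_1>c_0$. Put $\kappa=\max\{0,1-\alpha s/p\}$ and $t=(1-\sqrt\kappa)/2$. Then the minimax risk in Theorem 3c) is asymptotic to $t^r\psi_n$ for $j=1,2$, and to $(1+t^r)\psi_n$ for $j=3$.*

## 4. Numerical Comparison

The simulations of MTZ draw $R$ from a Beta$(a,1)$ law with $a=1/3$ or $a=3$. For this family $ER^j=a/(a+j)$, which gives $b^2=a(a+2)$ and $I=2a(a+3)$. Table 1 in Appendix 1 reports the exact asymptotic variance factors.

The gain is small when mean efficiency is $0.25$. When it is $0.75$, the design that MTZ find hardest, their variance is $18.86$ times ours. A smoother based on the mean alone has factor $1/b^2$ and is also dominated.

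For $p=1$ and $s=2$, we have $\psi_n=AH^{1/5}\{2\ln n/(5nJ)\}^{2/5}$ with $0.842<A<0.849$. The upper bound on $A$ comes from the Epanechnikov kernel, for which $\beta(K)=1/10$ and $\int K^2=3/5$. For the lower bound, take the even function equal to $1-u^2/2$ on $[0,1]$, to $(2-u)^2/2$ on $[1,2]$, and to zero beyond. Rescaling it gives $A\ge(15/23)^{2/5}$.

With the Epanechnikov kernel, our estimator is therefore within one percent of the minimax risk in Theorem 3c). In this case $t^r\approx0.574$ for $\lambda\le4/5$, and Corollary 1 covers $3/8\le\alpha<5/2$.

## 5. Summary and Conclusions

Using both moment restrictions of model (1) lowers the asymptotic variance of the frontier estimator. Under the conditions of Theorem 3c), a recentered anchoring step and a suitable kernel then bring the estimator arbitrarily close to the exact minimax risk. This requires no knowledge of the input density or of the moments of efficiency, but it does use $s$, $H$, $L_n$ and $\lambda$. We have not studied finite-sample performance, and the exact constant for $\lambda>(1+3r)/4$ remains open.

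## Appendix 1: Tables

**Table 1.** Asymptotic variance divided by $\rho^2(x)\int K^2/g_X(x)$

| $a$ | $\mu_R$ | MTZ: $(\mu_4-1)/4$ | Mean only: $1/b^2$ | Theorem 2: $1/I$ | MTZ / Theorem 2 |
|---|---|---|---|---|---|
| 1/3 | 0.25 | 31/65 | 9/7 | 9/20 | 1.06 |
| 1 | 0.50 | 1/5 | 1/3 | 1/8 | 1.60 |
| 3 | 0.75 | 11/21 | 1/15 | 1/36 | 18.86 |

## Appendix 2: Proofs

The letters $c$ and $C$ denote positive constants, and all bounds are uniform over $\mathcal N_n$.

We repeatedly use the following bound. Let $F$ be Lipschitz with compact support. Let $(X_i,T_i)$, $i\le n'\le n$, be i.i.d. with $|T_i|\le1$. Suppose $h\to0$ and $n'h^p\ge n^c$. Then w.o.p., uniformly for $z$ in a compact subset of $D$,

$$\Big|\frac1{n'}\sum_i\big\{F_h(X_i-z)T_i-E[F_h(X_i-z)T_i]\big\}\Big|\le\frac{\ln n}{\sqrt{n'h^p}}. \tag{7}$$

Indeed, by Bernstein's inequality half this bound fails at a given $z$ with probability at most $2e^{-c\ln^2n}$. The left side is Lipschitz in $z$ with constant $Ch^{-p-1}$, so a union bound over a grid of polynomial size suffices.

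**Proof of Lemma 1.** Put $u_n=n^{-r/2}\ln^{3/2}n$, which is the order of (7) for the pilot sample. By A3, the derivatives of $f$ up to order $\bar s$ are bounded near $G_1$. Hence $m=\mu_Re^f$ has Taylor remainder $O(a_n^s)=O(n^{-r/2})$ on each pilot window.

By (7), the rescaled local polynomial design matrix equals $g_X(z)$ times the positive definite moment matrix of $W$, up to $o(1)$. The fit reproduces polynomials, and (7) bounds its noise term by $Cu_n$. Thus $d=\ell-\ln\tilde m$ satisfies $\sup_{G_1}|d|\le Cu_n$ w.o.p.

The density and the first two conditional moments of $Y$ are Hölder of order $\min(s,1)$. So (7) also gives $|\tilde g-g_X|+|\tilde b-b|\le n^{-c}$ on $G_1$. The third and fourth conditional moments of $R$ are within $o(1)$ of fixed continuous functions. Therefore $\tilde I\to I^0$ and $\tilde w\to w^0$ uniformly. Since $\tilde b\tilde w_1+2\tilde w_2=1$, we have $b\tilde w_1+2\tilde w_2=1+O(n^{-c})$.

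Given $X_i=z$, the variable $e_i(b)=\epsilon_ie^{d(z)}+b(e^{d(z)}-1)$ is bounded. Its conditional mean is $bd+O(d^2)$, and that of $e_i(b)^2-1$ is $2d+O(d^2)$. Hence

$$g_X(z)\tilde E(Z_i|X_i=z)=d(z)+O(n^{-c}u_n). \tag{8}$$

The second moment of $Z_i$ follows from (4). This proves a).

Given the pilot sample and $X\in G$, the ratio of the second moment of $Y/\tilde m(X)$ to its squared mean is

$$(1+b^{-2})\frac{\tilde E(e^{2d(X)}|X\in G)}{\{\tilde E(e^{d(X)}|X\in G)\}^2}=(1+b^{-2})(1+O(u_n^2)).$$

Hoeffding's inequality then gives $\hat b-b=O(u_n^2+n^{-1/2}\ln n)$ w.o.p. Also $|Z_i(\hat b)-Z_i|\le C|\hat b-b|$ when $X_i\in G_1$. Finally, by (8),

$$\int K_h(z-x)\ln\tilde m(z)\,dz+\tilde E[K_h(X_i-x)Z_i]=\ell(x)+B_h(x)+O(n^{-c}u_n).$$

Since $r<1$, part b) follows for small $\gamma$. ∎

**Proof of Theorem 1.** The average of $|K_{h_n}(X_i-x)|$ is $O_p(1)$, and $nh_n^p=O(n^r)$. By Lemma 1b), the statistic equals $\sqrt{nh_n^p}\,\xi_{h_n}(x)+o_p(1)$. Given the pilot sample, the leading term is a sum of centered i.i.d. variables bounded by $C(nh_n^p)^{-1/2}$. By Lemma 1a), its variance tends to $\int K^2/(g_X(x)I(x))$. Lindeberg's theorem applies. ∎

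**Proof of Theorem 2.** We first establish a uniform bound that is also needed for Theorem 3. Condition on a pilot sample satisfying Lemma 1a), and let $h=\hat h(u)$ with $u>0$ fixed. Then $h\asymp(\ln n/n)^{1/(2s+p)}$ and $S_h\asymp\delta_n$. Uniformly on $G$,

$$V(\xi_h(z))=(1+o(1))\frac{S_h(z)^2}{2(1-r)\ln n}. \tag{9}$$

Fix $\eta>0$. The summands of $\xi_h$ are $O(1/(nh^p))$, so Bernstein's inequality gives

$$P\big(|\xi_h(z)|>S_h(z)+\eta\delta_n/2\big)\le n^{-(1-r)-c}.$$

We take a union bound over an $(h/\ln n)$-net of $G$, which has $n^{1-r+o(1)}$ points.

If $\|z-z'\|\le h/\ln n$, the two kernels differ by at most $Ch^{-p}/\ln n$, and only on a set of volume $Ch^p$. Bernstein's inequality and a finer grid of polynomial size then give, w.o.p., $|\xi_h(z)-\xi_h(z')|\le(nh^p)^{-1/2}=o(\delta_n)$ for all such pairs. Also $S_h(z)-S_h(z')=o(\delta_n)$ by Lemma 1a). Thus, outside an event of probability $O(n^{-c})$,

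$$|\xi_h(z)|\le S_h(z)+\eta\delta_n\quad\text{for all }z\in G. \tag{10}$$

By (7) applied to $|K|$, the remainder in Lemma 1b) is uniformly $o(\delta_n)$ w.o.p. Hence $\sup_G|\hat\ell(\cdot;h)-\ell|=O_p(\delta_n)$.

Since $\ln Y_i-\ell(X_i)=\theta+\ln R_i$, definition (5) gives $\hat\theta=\theta+\ln R_{\max}+O_p(\delta_n)$. With the bound on $\hat b$, this proves a). Under the conditions of b), $nh_n^{2s+p}\to0$, so both $B_{h_n}(x)$ and $\delta_n$ are $o((nh_n^p)^{-1/2})$. Theorem 1 and the delta method complete the proof. ∎

**Proof of Lemma 2.** Clearly $A>0$. A suitable polynomial times a smooth bump gives $K^*\in\mathcal K$ supported in the unit ball. By Taylor's theorem, $\beta$ is finite on $\mathcal K$. Every $\phi$ in the definition of $A$ satisfies

$$\phi(0)\le\beta(K_h)+\|K_h\|_2=\beta(K)h^s+\|K\|_2h^{-p/2},$$

so $A\le A(K)<\infty$.

For the converse, let $O_T$ be the ball of radius $T\ge2$ about the origin, and put

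$$A_T=\sup\{f(0):[f]_s\le1,\ \|f\|_{L^2(O_T)}\le1\}.$$

For such $f$, the Taylor polynomial at any $z\in O_{T/2}$ has bounded $L^2$ norm on the unit ball about $z$. So all derivatives of $f$ up to order $\bar s$ are bounded on $O_{T/2}$, independently of $T$.

Take a smooth $\chi$ supported in the ball of radius $1/2$, with $0\le\chi\le1$ and $\chi(0)=1$. Leibniz's rule gives $[f\chi(\cdot/T)]_s\le1+CT^{-(s-\bar s)}$. Hence $A_T\le A(1+CT^{-(s-\bar s)})$.

Give pairs $(f,v)$ the seminorm $\max\{[f]_s,\|v\|_{L^2(O_T)}\}$. On the subspace of pairs $(f,f|_{O_T})$, the functional $f(0)$ has norm $A_T$. A Hahn–Banach extension has the form $\Lambda(f)+\int K^\circ v$, with $K^\circ\in L^2(O_T)$ and

$$\sup_{[f]_s\le1}|\Lambda(f)|+\|K^\circ\|_2\le A_T.$$

Since $\Lambda(f)=f(0)-\int K^\circ f$, this says $\beta(K^\circ)+\|K^\circ\|_2\le A_T$. In particular $K^\circ$ reproduces polynomials of degree at most $\bar s$.

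The convolution $K=K^\circ*K^*_h$ lies in $\mathcal K$. It satisfies $\beta(K)\le\beta(K^\circ)+\|K^\circ\|_1\beta(K^*)h^s$, and $\|K\|_2\to\|K^\circ\|_2$ as $h\to0$. Thus $\inf_{\mathcal K}A(K)\le A_T$. Let $T\to\infty$. ∎

**Proof of Theorem 3a).** Fix $\eta>0$ and let $h=\hat h(t)$. We claim that, with probability tending to one, some unit satisfies

$$X_i\in G,\qquad \ln R_i\ge-L_n,\qquad -\xi_h(X_i)\ge\sqrt\kappa\,S_h(X_i)-\eta\delta_n. \tag{11}$$

*Case $\kappa=0$.* Let $k'=\min(k_n,\ln^2n)$. Since $X$ has a density, the event in (6) has a subset $\Omega$ of probability exactly $k'/n$. The probability that no $i\le N$ falls in $\Omega$ is at most $e^{-k'/2}$.

Deleting the $i$th summand changes $\xi_h$ by $O(1/(nh^p))=o(\delta_n)$ and makes it independent of $(X_i,R_i)$. By Bernstein's inequality and a union bound, the probability that some $i\le N$ falls in $\Omega$ and has $|\xi_h(X_i)|>\eta\delta_n$ is $O(k'n^{-c})$. This proves (11).

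*Case $\kappa>0$.* By Bernstein's inequality, w.o.p. at least $n^{\lambda+o(1)}$ pilot units fall in the event in (6). By (7), a ball of radius $Ch$ centered in $G$ contains at most $n^{r+o(1)}$ pilot inputs. We can therefore select at least $n^{\kappa(1-r)+o(1)}$ of these units whose inputs $z_l$ have disjoint kernel windows.

Condition on the pilot sample and on all inputs. By (7) and Lemma 1a), w.o.p. the conditional means of the $\xi_h(z_l)$ are $o(\delta_n)$ and their conditional variances satisfy (9). They are conditionally independent.

We use Kolmogorov's lower exponential bound (Stout (1974), Theorem 5.2.2). If a sum of independent centered variables has variance one and summands bounded by $c_n$, and if $u_n\to\infty$ with $u_nc_n\to0$, then the sum exceeds $u_n$ with probability at least $\exp\{-(1+o(1))u_n^2/2\}$.

For fixed small $\eta'>0$, each event $-\xi_h(z_l)\ge(1-\eta')\sqrt\kappa S_h(z_l)$ thus has conditional probability at least $n^{-(1-\eta')\kappa(1-r)}$. By independence, one of them occurs w.o.p. This proves (11).

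*Conclusion.* By Lemma 1b), the $i$th term of the maximum in (5) is

$$\theta+\ln R_i-B_h(X_i)-\xi_h(X_i)-S_h(X_i)+o(\delta_n).$$

By (10), (11) and $1-\sqrt\kappa=2t$, the maximum minus $\theta$ lies between

$$-L_n-H\beta(K)h^s-2t\bar S_h-2\eta\delta_n\qquad\text{and}\qquad H\beta(K)h^s+2\eta\delta_n.$$

Therefore $|\hat\theta-\theta|\le L_n/2+H\beta(K)h^s+t\bar S_h+2\eta\delta_n$. Rescaling $h$ shows that

$$\min_h\{H\beta(K)h^s+u\bar S_h\}=(1+o(1))\frac{A(K)}{A}u^r\psi_n. \tag{12}$$

Since $\eta$ is arbitrary and $\hat b-b=o(\delta_n)$, the probability bound follows for $j=1$.

For $j=2$, we have $B_{a_n}(x)=o(\delta_n)$, and Bernstein's inequality gives $P(|\xi_{a_n}(x)|>\eta\delta_n)\le Ce^{-c\ln^rn}$. For $j=3$, (10) and (12) with $u=1$ bound $\sup_G|\hat\ell(\cdot;\hat h(1))-\ell|$ by $(A(K)/A)\psi_n+2\eta\delta_n$. Adding these to the bound on $|\hat\theta-\theta|$ proves the remaining probability bounds.

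If $k_n/\ln n\to\infty$, every exceptional event above has probability $o(\ln^{-q}n)$. Moreover $R_{\max}\ge e^{-L_n}$ w.o.p., so (7) gives $\mathcal E_j\le C\Delta_{nj}\ln n$ w.o.p. By truncation, $\mathcal E_j\le C\ln n$ always. These three facts give the moment bound. ∎

**Proof of Theorem 3b).** Here $\kappa\le1/4$. In this proof $g_X$, $I$, $b$ and $\Sigma$ refer to the reference law, and $\theta_0=-\ln\mu_R^0$. Fix $\eta\in(0,1/2)$.

*Step 1: perturbations of the frontier.* Choose a cube $\mathcal C\subset G$, not containing $x$, on which $g_XI\le(1+\eta)J$. Choose a ball $U_0\subset G$ disjoint from $\mathcal C$. Take $\phi$ as in the definition of $A$, with $\phi\ge(1-\eta)A$ on a ball $U$ about the origin.

For $u\in\{t,1\}$, let $h_u=\{(1-\eta)u\tau_n/H\}^{2/(2s+p)}$, and put $\Psi=(1-\eta)^2\psi_n$. The bump $Hh_u^s\phi((\cdot-z)/h_u)$ has seminorm at most $H$, $L^2$ norm at most $(1-\eta)u\tau_n$, and supremum norm $O(\delta_n)$. It is at least $u^r\Psi$ on its *core* $z+h_uU$.

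Place in $\mathcal C$ bumps $\phi_1,\dots,\phi_M$ with $u=t$ and bumps $\chi_1,\dots,\chi_M$ with $u=1$, with supports separated by a large multiple of $h_1$. We can take $M\asymp h_1^{-p}$, so $\ln M\sim(1-r)\ln n$. The derivatives of order $\bar s$ of the bumps are $O(h_1^{s-\bar s})$. The separation therefore ensures that every signed sum of the bumps has seminorm at most $H$. Let $U_l$ be the core of $\phi_l$.

*Step 2: conditional laws.* Let $F_z$ be the reference law of $R/\mu_R^0$ given $X=z$. It is supported in $[0,e^{\theta_0}]$. For a large constant $C_1$, put

$$\theta^-=\theta_0+C_1\delta_n,\qquad \Gamma=2t^r\Psi+(1-1/n)L_n,\qquad \theta^+=\theta^-+\Gamma.$$

Define $v(z)=\theta^-$ on $U_0$, and $v(z)=\theta^-+2t^r\Psi-2\phi_l(z)$ on $U_l$ for $l\ge1$. Then $v\le\theta^-$.

For $z$ in one of these balls, let $\Pi_z$ be the uniform measure of total mass $1/\ln n$ on $[e^{v(z)-L_n/n},e^{v(z)}]$, which is an atom if $L_n=0$. Elsewhere let $\Pi_z=0$. For large $C_1$, $\Pi_z$ lies strictly above $e^{\theta_0}$.

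For $z\in D$ and $d=O(\delta_n)$, define

$$F_{z,d}=(1+Q_{z,d})F_z+\Pi_z,$$

where $Q_{z,d}$ is the quadratic polynomial that makes the moments of orders $0,1,2$ equal to $1$, $e^d$ and $(1+b^{-2})e^{2d}$. By A4, the Gram matrix of the monomials of degree at most two under $F_z$ has a bounded inverse. So $Q_{z,d}$ exists and is $O(1/\ln n)$ on $[0,e^{\theta_0}]$, and $F_{z,d}$ is a probability measure. Outside $D$ put $F_{z,0}=F_z$.

Subtract the moment equations at $0$ from those at $d$. With $\epsilon$ the standardized variable under $F_z$, we obtain

$$Q_{z,d}-Q_{z,0}=d\,(b,2)\Sigma(z)^{-1}(\epsilon,\epsilon^2-1)'+O(d^2).$$

Hence $dF_{z,d}/dF_{z,0}=1+y$, where, under $F_{z,0}$,

$$Ey=0,\qquad |y|\le C|d|,\qquad Ey^2=(1+o(1))d^2I(z). \tag{13}$$

*Step 3: two families of models.* Put $a=(1-\eta)(1-\sqrt\kappa)^2$. We choose $\nu\in(1,2]$ and $\kappa'\in(\kappa,1)$ such that

$$1-\nu(1-\kappa')+\nu(\nu-1)a<0. \tag{14}$$

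If $\kappa=0$, take $\nu=1+\eta$. If $0<\kappa\le1/4$, take $\nu=1/(1-\sqrt\kappa)$. At $\kappa'=\kappa$, the left side of (14) is $-\eta^3$ in the first case and $-\eta\sqrt\kappa$ in the second. So a slightly larger $\kappa'$ works.

Draw independent uniform signs $\omega_1,\dots,\omega_M$. Independently, draw a set $\mathcal L\subset\{1,\dots,M\}$ that contains each index independently with probability $\pi=M^{\kappa'-1}$. Define

$$\text{lower models:}\quad \theta=\theta^-,\quad d=\sum_l\omega_l\chi_l;$$

$$\text{upper models:}\quad \theta=\theta^+,\quad d=\sum_l\omega_l\chi_l-2\sum_{l\in\mathcal L}\phi_l.$$

In each model, draw $X$ from $g_X$ and $V$ from $F_{X,d(X)}$, and set

$$R=Ve^{-d(X)-\theta},\qquad \ln\rho=\sum_l\phi_l+d+\theta-\theta_0.$$

Then $Y=V\exp\{\sum_l\phi_l(X)-\theta_0\}$ in every model. Observing $(X,Y)$ is therefore equivalent to observing $(X,V)$.

We check that these models belong to $\mathcal P_n$ for large $n$.

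- *Moments.* We have $E(R|X)=e^{-\theta}$, and the conditional variance of $R$ is $e^{-2\theta}/b^2$. So $\mu_R$ and $\sigma_R$ are constant and within $O(L_n+\delta_n)$ of their reference values. The functions $\mu_3$ and $\mu_4$ change by $O(1/\ln n)$.
- *Smoothness.* The function $\ln\rho$ is a constant plus a signed sum of the bumps, and it tends to zero uniformly. So A3 holds.
- *Support.* On the support of $F_z$, we have $R\le1$ because $\theta+d\ge\theta_0$ for large $C_1$. On the support of $\Pi_z$, we have $R\le1$ when $d(z)=0$, because $v\le\theta^-$. The remaining case is an upper model with $z\in U_l$ and $l\in\mathcal L$. There $\ln R\in[-L_n,-(1-1/n)L_n]$.
- *Anchoring.* In a lower model, $U_0$ contributes probability at least $c/\ln n$ to the event in (6). In an upper model with $|\mathcal L|\ge M^{\kappa'}/2$, the cores contribute at least $cM^{\kappa'-1}/\ln n=n^{-1+r+\kappa'(1-r)+o(1)}$. Both exceed $k_n/n$ by a positive power of $n$.

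The event $|\mathcal L|<M^{\kappa'}/2$ has probability $o(1)$. It can be ignored, because below we only bound probabilities and losses truncated at $O(\Delta_{nj})$.

By Bernstein's inequality, with probability tending to one every core contains an input and, for all $l$,

$$\sum_i\chi_l^2(X_i)I(X_i)\le2(1-\eta)\ln M,\qquad \sum_i4\phi_l^2(X_i)I(X_i)\le2a\ln M. \tag{15}$$

Indeed, the expectations are at most $1-\eta^2+o(1)$ times these bounds, and the summands are $O(\delta_n^2)$. From now on we condition on such inputs.

*Step 4: the two families cannot be distinguished.* Condition also on $\omega$. The likelihood ratio of the upper mixture to the lower model is

$$\Lambda=\prod_l\{1+\pi(\Lambda_l-1)\},$$

where $\Lambda_l$ is the likelihood ratio for the perturbation $-2\phi_l$. Under the lower model the $\Lambda_l$ are independent with mean one. By (13) and (15), $E\Lambda_l^\nu\le M^{\nu(\nu-1)a+o(1)}$.

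We use $|1+y|^\nu\le1+\nu y+2|y|^\nu$, valid for $1<\nu\le2$, and $E|\Lambda_l-1|^\nu\le2E\Lambda_l^\nu$. By (14),

$$1\le E\Lambda^\nu\le\exp\big\{4M\pi^\nu M^{\nu(\nu-1)a+o(1)}\big\}\to1.$$

Since $E\Lambda=1$, strict convexity gives $\Lambda\to1$ in probability, and hence in $L^1$. The total variation distance between the two laws tends to zero.

Give the two families equal prior weight, and let $T$ be any function of the sample and $\omega$. Since $|T-\theta^-|+|T-\theta^+|\ge\Gamma$, we obtain

$$P(|T-\theta|\ge\Gamma/2)\ge\tfrac12-o(1),\qquad E\min(|T-\theta|,\Gamma)\ge(\tfrac12-o(1))\Gamma. \tag{16}$$

In all our models, $\ln\sigma_R=-\theta-\ln b$ and $\ln\rho(x)=\theta-\theta_0$. Letting $\eta\to0$ in (16) proves both lower bounds for $j=1,2$.

For the last claim of b), take $T=\ln\check\rho(x)+\theta_0$. Under uniform normality, the event $T\le\theta^-$ has probability $1/2+o(1)$ in the lower family and $\Phi(-c_n\Gamma)+o(1)$ in the upper family, where $\Phi$ is the standard normal distribution function. These probabilities must merge, so $c_n\Gamma\to0$. Finally, $\Gamma\asymp L_n+\delta_n$.

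*Step 5: the shape error adds to the level error.* Condition now on $\theta$ and $\mathcal L$, but not on $\omega$. Consider the responses whose inputs lie in the support of $\chi_l$. Let $\Lambda_l^\pm$ be their likelihood ratios for $d=\pm\chi_l$ against $d=0$.

By (13) and (15), under $d=0$ each $\ln\Lambda_l^\pm$ has mean at least $-(1-\eta+o(1))\ln M$ and variance $O(\ln M)$. Chebyshev's inequality gives

$$E\min(\Lambda_l^+,\Lambda_l^-)\ge\tfrac12M^{-1+\eta/2}.$$

The blocks of responses are independent. Thus any function of the sample equals the whole vector $\omega$ with probability at most

$$\prod_l\big\{1-\tfrac12E\min(\Lambda_l^+,\Lambda_l^-)\big\}\le\exp(-M^{\eta/2}/4). \tag{17}$$

Pick a sampled input $z_l$ in the core of $\chi_l$, and put $T_l=\ln\check\rho(z_l)+\theta_0$. The true value of this quantity is $\theta+\omega_l\chi_l(z_l)$, where $\chi_l(z_l)\ge\Psi$.

Suppose every $T_l$ with $\omega_l=1$ exceeds every $T_l$ with $\omega_l=-1$. Then $\omega$ is one of $M+1$ vectors determined by the ordering of the $T_l$. By (17), this has probability $o(1)$.

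Otherwise, let $T=\min\{T_l:\omega_l=1\}$. There is an index $l'$ with $\omega_{l'}=-1$ and $T_{l'}\ge T$. Hence

$$\mathcal E_3\ge\max\{\theta+\Psi-T,\ T-\theta+\Psi\}=\Psi+|T-\theta|.$$

The variable $T$, defined arbitrarily on the exceptional event, is a function of the sample and $\omega$. So (16) applies. It follows that $\mathcal E_3\ge\Psi+\Gamma/2$ with probability at least $1/2-o(1)$, and that

$$E\min(\mathcal E_3,\Psi+\Gamma)\ge(1-o(1))(\Psi+\Gamma/2).$$

Letting $\eta\to0$ completes the proof. ∎

*Remark.* The lower bound persists if $\rho$ is required to be the upper endpoint of the conditional support of $Y$ throughout $D$. Add mass $n^{-2}$, uniform on $[0,e^{d+\theta}]$, to each conditional law and recompute $Q_{z,d}$. This changes the law of the sample by $O(1/n)$ in total variation.

**Proof of Theorem 3c).** Combine parts a) and b), Lemma 2 and the inequality $(E\mathcal E_j^q)^{1/q}\ge E\mathcal E_j$. ∎

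**Proof of Corollary 1.** The tail condition implies (6) with $L_n=\delta_n/\ln n=o(\psi_n)$ and $k_n=c_0nL_n^\alpha$. Then $\lambda=1-\alpha r/2$ lies in $(0,(1+3r)/4]$, and $(\lambda-r)/(1-r)=1-\alpha s/p$. Theorem 3a) and Lemma 2 give the upper bound.

For the lower bound, use the models in the proof of Theorem 3b) with this $\lambda$ and $L_n=0$. It suffices to check that they satisfy the tail condition.

In these models, $P(X\in G,\ R=1)$ exceeds $n^{\lambda-1}=n^{-\alpha r/2}$ by a positive power of $n$. This gives the condition for $u\le\delta_n\ln n$. For larger $u$, the component $(1+Q_{z,d})F_z$ alone contributes at least

$$(1-o(1))\,c_1(u-C\delta_n)^\alpha\ge c_0u^\alpha.$$

The tail condition therefore holds for all $u\in(0,1]$. ∎
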